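# Walkability Optimization: Complementarity, Algorithms, and a Sharp Threshold at $2e$

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighbourhood is walkable only if several kinds of amenities are close to the same residents. The Walkability Optimization problem of Huang and Khalil models this with multiple amenity types, depth of choice, budgets, capacities, and existing amenities, but their approximation guarantee covers only one type with one choice. We determine when the full problem can be approximated. An algorithm's plan is scored for residents who move $\alpha$ times faster, and is compared with the best plan at walking speed. For every fixed table of amenity weights, speed-up $2e\approx5.44$ suffices to obtain a constant fraction of the optimum in polynomial time, with no budget or capacity violated. Under the Small-Set Expansion Hypothesis, no smaller speed-up suffices. With equal budgets, the threshold is exactly $3$. With no speed-up, a constant factor is achievable exactly when doubling a distance reduces the score by at most a bounded factor, which excludes the WalkScore. For the coverage objective of the 15-minute city, we prove an all-or-nothing law: speed-up $9$ achieves a $1-\varepsilon$ fraction of the optimum, and smaller speed-ups achieve no constant fraction.

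## 1 Introduction

Classical location models treat facilities as substitutes: a client needs one nearby, and a second adds little. Walkability is different. A new grocery store may be worth little to residents with no school in reach, and much more once a school opens. Planners must therefore coordinate amenity types that have different budgets and compete for the same land.

Huang and Khalil (2023) formalized this task as WalkOpt. They proved NP-completeness and obtained a greedy $(1-1/e)$-approximation for one amenity type without depth of choice. For the full model, they evaluated exact solvers and a greedy heuristic in Toronto, and noted that the approximation theory of $k$-median does not apply. This leaves open what an efficient algorithm can guarantee for their problem.

Complementarity turns out to rule out every constant factor. As in resource augmentation (Kalyanasundaram and Pruhs 2000), we then ask how much slack in distance removes the obstacle. One might expect the slack to grow with the number of types or the spread of their weights. It is in fact an absolute constant, and we determine it.

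**Contributions:** The algorithms below are deterministic and unconditional. The lower bounds assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. **WalkOpt has a constant-factor approximation with speed-up $\alpha$ for every fixed weight table if and only if $\alpha\ge 2e$** (Theorems 1 and 5). With equal budgets, the threshold is $3$.
2. We characterize the score functions that allow a constant factor with no speed-up (Corollary 6).
3. For 15-minute coverage, the achievable fraction of the optimum jumps from zero to $1-\varepsilon$ at speed-up $9$ (Theorems 1 and 7).
4. We show that submodularity fails with two types even without depth of choice, which corrects Theorem 1 of Huang and Khalil. We recover it on a different ground set (Section 3.2).

## 2 Problem Formulation

Residents $N$, candidate locations, and existing instances $L_a$ of each type $a\in A$ lie in a metric space with distance $d$. Distinct points may be at distance zero. A *plan* opens at most $k_a$ new instances of type $a$, and at most $c_j$ instances in total at location $j$.

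### 2.1 Building Blocks

**Weighted Walking Distances.** A *weight table* lists positive weights $w_a^1\ge w_a^2\ge\cdots$ for the nearest instances of each type. The weights sum to $1$ over the whole table. We call an entry $h=(a,p)$ a *slot*, with type $a(h)=a$ and weight $w_h$. Let $H$ be the number of slots.

As in the original model, a slot with $p>k_a+|L_a|$ cannot be filled and is charged a fixed distance. We collect these charges in a constant $l_0\ge0$ and discard those slots, along with any type left without slots. For a plan $S$,

$$l_i(S)=l_0+\min_\sigma\sum_h w_h\,d(i,\sigma(h)),$$

where $\sigma$ assigns the slots to distinct new or existing instances of the right types. If no assignment exists, $l_i(S)=\infty$. As in Huang and Khalil's integer program, the individual distances in this sum are not capped.

No location needs more than $H$ instances. We replace location $j$ by $\min(c_j,H)$ co-located *sites* of capacity one, and write $M$ for the set of sites. We may then assume $k_a\le|M|$.

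**Walkability Score.** A score is a nonincreasing function $f:[0,\infty]\to[0,\infty)$ with $f(\infty)=0$, which we can evaluate. It has a *cutoff* if $R=\sup\{x:f(x)>0\}$ is positive and finite. It is *doubling* if $f(2x)\ge c_f f(x)$ for some $c_f>0$ and all $x$. The piecewise-linear WalkScore interpolates $(0,100)$, $(400,95)$, $(1800,10)$, $(2400,0)$, so its cutoff is $2400$ metres.

**Objective Function.** For a speed-up $\alpha\ge1$, let

$$F_\alpha(S)=\sum_{i\in N}f\big(l_i(S)/\alpha\big),\qquad \mathrm{OPT}=\max_S F_1(S).$$

Up to the factor $1/|N|$, maximizing $F_1$ is WalkOpt. An *$(\alpha,c)$-approximation* is a polynomial-time algorithm that returns a plan with $F_\alpha(S)\ge c\cdot\mathrm{OPT}$.

**15-Minute Coverage.** In the companion problem Cover, each type has a radius $r_a>0$, a budget $k_a$, existing instances $L_a$, and its own candidate set $M_a$. Types do not share capacities. Here $F_\alpha(S)$ counts the residents who have an instance of every type $a$ within distance $\alpha r_a$.

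## 3 Theoretical Properties

### 3.1 Computational Complexity

We use the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010), in the form stated in Appendix A.

**Theorem 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In each of the following cases, there is no $(\alpha,c)$-approximation for any constant $c>0$.*

- *(a) WalkOpt with any score that has a cutoff and any $\alpha<2e$, for a weight table that depends only on $\alpha$ and has one slot per type.*
- *(b) WalkOpt with any score that has a cutoff, any weight table, equal budgets, and $\alpha<3-2\max_h w_h$.*
- *(c) WalkOpt with any score that is not doubling, two types of weight $1/2$, and $\alpha=1$.*
- *(d) Cover with any $\alpha<9$, for a number of types that depends only on $\alpha$.*

The proof is in Appendices A and B. We build networks in which sites reached by longer edges serve many more residents. In a No instance, almost every resident's routes to the open amenities branch off one common path. A route to a scarce amenity must pass through a site that serves many residents, and it pays twice for each site that it passes. The common path thus acts as a strategy for *online bidding*, whose optimal ratios $e$ and $4$ produce the constants $2e$ and $2\cdot4+1$.

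### 3.2 Submodularity

**No Submodularity with Two Types.** Take two types, each with weight $1/2$ and budget $1$, and the piecewise-linear WalkScore. On a line, put $n$ residents at $0$, one resident at $4800$, and an existing instance of each type at $7200$. The points $0$ and $4800$ are candidate locations of capacity two.

Opening one type at $4800$ gains $f(1200)=325/7$. Opening the other type there afterwards gains $375/7$, which is more. Hence the objective is not submodular. The greedy algorithm makes exactly these choices and scores $100$, whereas the optimum is $100n$.

The proof of Theorem 1 of Huang and Khalil treats the contribution of the other types as equal under the two plans being compared. That is valid for one type, so their single-type guarantee is unaffected.

**Submodularity over Chains.** We recover diminishing returns by selecting complete bundles of amenities.

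Fix an optimal plan $O$. For the types with $k_a<H$, we enumerate all placements, and consider the branch that agrees with $O$. We treat those instances as existing, remove their sites from $M$, and set their budgets to zero. Every positive budget is now at least $H$.

Number the slots $1,\dots,H$ by nonincreasing budget, and put $\kappa_h=\lfloor k_{a(h)}/H\rfloor$. We use the following objects.

- A *template* is a set $B$ of slots with positive budget, divided in this order into nonempty consecutive blocks $B_1,\dots,B_q$. There are at most $3^H$ templates. Let $g_s$ be the last slot of $B_s$, and let $K_s=\kappa_{g_s}$.
- A *hub* of level $s$ is a pair $x_s=(u_s,\beta_s)$ of a centre $u_s\in M$ and a map $\beta_s:B_s\to M$. The centre is only a waypoint and uses no capacity.
- A *chain* is a sequence $x=(x_1,\dots,x_q)$ with one hub of each level.

For $h\in B_s$, define

$$\mathrm{len}_i(x,h)=d(i,u_1)+\sum_{j<s}d(u_j,u_{j+1})+d(u_s,\beta_s(h)),$$

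$$\mathrm{cost}_i(x)=\bar l_i(B)+\sum_{h\in B}w_h\,\mathrm{len}_i(x,h).$$

Here $\bar l_i(B)$ is $l_0$ plus the least cost of filling the slots outside $B$ with distinct existing instances, or $\infty$ if this is impossible. For a set $X$ of chains, let

$$\Phi(X)=\sum_{i\in N}\max_{x\in X}f\big(\mathrm{cost}_i(x)/\alpha\big),\qquad\Phi(\emptyset)=0.$$

As a sum of maxima of nonnegative numbers, $\Phi$ is monotone and submodular.

Given a colouring of the sites, a hub is *legal* if $\beta_s(h)$ has colour $h$ for every $h\in B_s$. A *hierarchy* is a set of chains of legal hubs that has at most $K_s$ distinct suffixes $(x_s,\dots,x_q)$ for each $s$.

A hierarchy $X$ defines a plan $S$: open type $a(h)$ at $\beta_s(h)$, for all its hubs. Capacities hold because each site has one colour. Budgets hold because slot $h\in B_s$ opens at most $K_s\le k_{a(h)}/H$ sites. Within a chain, different slots have different sites, so $l_i(S)\le\mathrm{cost}_i(x)$ for each $x\in X$. Therefore

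$$F_\alpha(S)\ge\Phi(X).\tag{1}$$

The template $B=\emptyset$ has a single, empty chain, which opens nothing.

### 3.3 Hierarchical Plans

For a site $u$, let $\mathrm{near}(u)$ be a fixed set of the $\min(H,|M|)$ sites nearest to $u$, including $u$. Let $P_h$ be the set of sites at which $O$ opens a type with budget at most $k_{a(h)}$. Put $Q_h=\bigcup_{u\in P_h}\mathrm{near}(u)$. Both families shrink as $h$ grows. For slots with positive budget,

$$|Q_h|\le H^2k_{a(h)}\le2H^3\kappa_h.\tag{2}$$

**Lemma 2.** *Every resident $i$ with $l_i(O)<\infty$ has a template and a chain $x$ such that the sites $\beta_s(h)$ are all distinct, $u_s\in Q_{g_s}$ for every $s$, and $\mathrm{cost}_i(x)\le2e\,l_i(O)$. If all budgets are equal, $2e$ can be replaced by $3$.*

*Proof.* Let $B$ be the set of slots that an optimal assignment for $i$ fills with new instances. Let $o(h)$ be the site used for $h\in B$, and let $D_h=d(i,o(h))$. Then $l_i(O)=\bar l_i(B)+\sum_{h\in B}w_hD_h$. The case $B=\emptyset$ is immediate. Otherwise, it suffices to construct a random template and chain with $\mathbb E\,\mathrm{len}_i(x,h)\le2eD_h$ for every $h\in B$.

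Among the sites of $P_1$ nearest to $i$, let $z$ be one whose type has the smallest budget. Put $t=d(i,z)$ and $\rho_h=d(i,P_h)$. Then $t\le\rho_h\le D_h$, and $\rho_h$ is nondecreasing in $h$.

Call $h\in B$ *local* if $z\in Q_h$, and *remote* otherwise. The local slots form a prefix of $B$. If $\rho_h=t$, the choice of $z$ gives $z\in P_h$. So remote slots have $\rho_h>t$.

If every slot is local, use one block with centre $z$ and sites $o(h)$. Each length is at most $2t+D_h\le3D_h$. With equal budgets, all the sets $P_h$ coincide, so this case always applies.

Otherwise, let $\tau>t$ be the least $\rho_h$ of a remote slot. Draw $\theta$ uniformly from $[0,1)$ and set $b_j=\tau e^{j+\theta}$ for $j\ge0$. For remote $h$, let $j(h)$ be the first index with $b_{j(h)}\ge\rho_h$. The numbers $b_0,\dots,b_{j(h)}$ are exactly the $b_j$ in $[\tau,e\rho_h)$. The random set $\{b_j\}$ has intensity $dy/y$ on $[\tau,\infty)$, so

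$$\mathbb E\sum_{j\le j(h)}b_j=\int_\tau^{e\rho_h}dy=e\rho_h-\tau.\tag{3}$$

Group the remote slots into blocks by the value of $j(h)$. For a block with last slot $g$, take as its centre the site $u\in P_g$ nearest to $i$. Then $d(i,u)\le b_{j(g)}$.

Since $g$ is remote, $z\notin\mathrm{near}(u)$. So $\mathrm{near}(u)$ consists of $H$ sites, all within $d(u,z)\le d(i,u)+t$ of $u$. If such a block has level $s$ and takes its sites from $\mathrm{near}(u_s)$, the triangle inequality gives

$$\mathrm{len}_i(x,h)\le2\sum_{s'\le s}d(i,u_{s'})+t\qquad(h\in B_s).\tag{4}$$

We handle the local slots, if any, in one of two ways.

- **Route I.** They form a first block, with centre $z$ and sites $o(h)$.
- **Route II.** They join the first remote block, which has index $j=0$.

In both routes, every block that contains a remote slot takes its sites from $\mathrm{near}(u_s)$. This set has $H$ sites and there are at most $H$ slots, so all sites can be chosen distinct. By (3) and (4), the expected lengths are at most the following.

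| | Local $h$ | Remote $h$ |
|---|---|---|
| Route I | $2t+D_h$ | $2eD_h-2\tau+3t$ |
| Route II | $2(e-1)\tau+t$ | $2eD_h-2\tau+t$ |

If $\tau\ge3t/2$, Route I suffices. If $\tau<3t/2$, use each route with probability $1/2$. A remote slot then has expected length at most $2eD_h-2\tau+2t\le2eD_h$. Since $t\le D_h$, a local slot has expected length at most

$$\tfrac12\big(3+3(e-1)+1\big)D_h\le2eD_h.\qquad\square$$

**Theorem 3.** *Let $\alpha=2e$, or let $\alpha=3$ if the budgets are equal. There is an explicit family of $O(|M|+H)^H$ colourings such that, for one of them and some template, a hierarchy $X$ satisfies*

$$\Phi(X)\ge\frac{\mathrm{OPT}}{2H^4(6H)^H}.$$

*Proof.* Use the standard $H$-wise independent family of uniform colourings with $2^{\lceil\log_2H\rceil}<2H$ colours, given by polynomials of degree less than $H$ over a binary field. Each chain from Lemma 2 is legal with probability at least $(2H)^{-H}$. By averaging, we can fix a colouring and a template for which the residents with legal chains of that template contribute at least $(6H)^{-H}\mathrm{OPT}$ to $F_1(O)$. If the template is empty, we are done.

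We first merge these residents' chains. Consider only legal hubs with $u_s\in Q_{g_s}$. Let $W_s$ be the total weight of $B_s\cup\dots\cup B_q$, and define

$$C(x_s,\dots,x_q)=\sum_{h\in B_s}w_hd(u_s,\beta_s(h))+W_{s+1}d(u_s,u_{s+1})+C(x_{s+1},\dots,x_q),$$

with the last two terms absent when $s=q$. Then

$$\mathrm{cost}_i(x)=\bar l_i(B)+W_1d(i,u_1)+C(x).$$

For $s=q,\dots,1$ and each $u\in Q_{g_s}$, select one level-$s$ suffix that has first centre $u$ and minimizes $C$. By the recursion, we may require it to continue with a suffix already selected at level $s+1$.

Replace each resident's chain by the selected chain with the same first centre. No cost increases, so the resulting set of chains has $\Phi\ge(6H)^{-H}\mathrm{OPT}$. By (2), it has at most $2H^3K_s$ suffixes at level $s$.

We now split this set. Sort it lexicographically by $(x_q,\dots,x_1)$, so that chains with a common suffix are consecutive. For each $s$, cut the list after every $K_s$-th group of chains with a common level-$s$ suffix. This produces at most $2H^4$ segments, and each is a hierarchy. Since $\Phi$ is subadditive, one segment has the required value. $\square$

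## 4 Models and Algorithms

### 4.1 Recursive Greedy Algorithm

Fix a template and a colouring. The suffixes of legal chains form a tree. Its root is the empty suffix, the level-$s$ suffixes have height $s$, and its leaves are the chains. A set of leaves below a node of height $s+1$ *fits* $b\in\mathbb Z_{\ge0}^s$ if their paths to that node use at most $b_j$ nodes of height $j$, for each $j\le s$. The hierarchies are exactly the sets that fit $(K_1,\dots,K_q)$ at the root.

Write $\Phi(X\mid Y)=\Phi(X\cup Y)-\Phi(Y)$.

> **Algorithm 1:** $\mathrm{Grow}(v,b,Y)$
>
> 1. If $v$ is a leaf, return $\{v\}$.
> 2. For each integer vector $0\le c\le b$, in lexicographic order, let $X[c]$ maximize $\Phi(\cdot\mid Y)$ among $\emptyset$ and the sets
> $$X[c']\cup\mathrm{Grow}(v',c'',Y\cup X[c']),$$
> where $v'$ is a child of $v$ and $c=c'+(c'',1)$ with $c',c''\ge0$.
> 3. Return the best $X[c]$.

**Lemma 4.** *If $v$ has height $s+1$, the output $X$ fits $b$. Moreover, $\Phi(X\mid Y)\ge4^{-s}\Phi(Z\mid Y)$ for every set $Z$ of leaves below $v$ that fits $b$.*

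*Proof.* The output fits because node counts are subadditive. We prove the bound by induction on $s$; the case $s=0$ is clear.

Put $\Psi=\Phi(\cdot\mid Y)$ and $\gamma=4^{s-1}$. Split $Z$ into nonempty sets $Z_1,Z_2,\dots$ according to the children of $v$. Let $b^j$ be the vector of node counts of $Z_j$, and let $a_j=\Psi(Z_j\mid Z_1\cup\dots\cup Z_{j-1})$. For an index set $J$, write $b^J$ and $a(J)$ for the corresponding sums. The $a_j$ sum to $\Psi(Z)$, and submodularity gives $a(J)\le\Psi(\bigcup_{j\in J}Z_j)$.

Let $J$ be maximal subject to $\Psi(X[b^J])\ge a(J)/(2\gamma)$; the empty set qualifies. Put $X'=X[b^J]$. For $j\notin J$, the induction hypothesis gives

$$\Psi(X[b^J+b^j])\ge\Psi(X')+\Psi(Z_j\mid X')/\gamma.$$

Maximality therefore forces $\Psi(Z_j\mid X')<a_j/2$. Hence

$$a(J^c)\le\Psi(X')+\sum_{j\notin J}\Psi(Z_j\mid X')\le\Psi(X')+a(J^c)/2.$$

It follows that $\Psi(Z)=a(J)+a(J^c)\le(2\gamma+2)\Psi(X')\le4^s\Psi(X')$. $\square$

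**Theorem 5.** *For every score, WalkOpt with $H$ slots has a deterministic $(2e,c_H)$-approximation, where $c_H=1/\big(2H^4(24H)^H\big)$. It runs in time $n^{O(H^2)}$ on inputs of size $n$. With equal budgets, there is a $(3,c_H)$-approximation.*

*Proof.* Enumerate the placements of the types with $k_a<H$, the templates, and the colourings. For each choice, run $\mathrm{Grow}(\text{root},(K_1,\dots,K_q),\emptyset)$, and return the best resulting plan. Inequality (1), Theorem 3, and Lemma 4 give the guarantee. There are $n^{O(H^2)}$ choices. Each call makes $n^{O(H)}$ recursive calls, and the recursion has depth at most $H$. $\square$

**Corollary 6.** *Under the assumptions of Theorem 1, a score $f$ admits a constant-factor approximation with no speed-up for every fixed weight table if and only if $f$ is doubling.*

*Proof.* If $f$ is doubling, then $2e<8$ gives $F_1\ge c_f^3F_{2e}$, and Theorem 5 applies. The converse is Theorem 1(c). $\square$

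Thus the gravity-type scores $(1+x)^{-p}$ are approximable, while exponential decay and all scores with a cutoff are not.

### 4.2 Linear Programming Model for Coverage

**Theorem 7.** *For every fixed number of types and every $\varepsilon>0$, Cover has a deterministic $(9,1-\varepsilon)$-approximation.*

*Proof.* Enumerate the placements of the types with $k_a<|A|^2/\varepsilon$. In the branch that agrees with an optimum, treat these instances as existing and set their budgets to zero.

*Relaxation.* Say that $i$ *needs* $a$ if $d(i,L_a)>r_a$. Maximize $\sum_ix_i$ over $x\in[0,1]^N$ and $y\ge0$, subject to

$$\sum_{j\in M_a}y_{ja}\le k_a,\qquad x_i\le\sum_{j\in M_a:\,d(i,j)\le r_a}y_{ja}\quad\text{whenever $i$ needs $a$}.$$

The optimal value is at least $\mathrm{OPT}$.

*Forest.* Round each radius up to a power of two, and let $t_1<\dots<t_q$ be the resulting values. A type has level $s$ if its radius rounds to $t_s$.

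Let $N_0=\{i:x_i>0\}$. To form $N_s$, scan $N_{s-1}$ by nonincreasing $x_i$. If a resident is within $2t_s$ of one already in $N_s$, make that one its parent. Otherwise, add it to $N_s$ as its own parent. Keeping a separate node for each level gives a forest with leaves $N_0$. Each node inherits its resident's value $x_i$, and no value exceeds that of the parent.

For a type $a$ of level $s$, let $C_a$ be the set of level-$s$ nodes that need $a$. Their balls of radius $r_a$ are disjoint, and each contains a site of $M_a$. Hence

$$\sum_{v\in C_a}x_v\le k_a.\tag{5}$$

*Rounding.* Process the levels $s=q,\dots,0$, maintaining that all values above level $s$ are $0$ or $1$. For each level-$s$ node $v$ with $x_v>0$, multiply all values in its subtree by $\lambda_v/x_v$, where $\lambda_v\in[0,1]$. Choose $\lambda$ to maximize the sum of the leaf values, subject to (5) for the types of level at most $s$.

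The choice $\lambda_v=x_v$ is feasible, so the leaf sum does not decrease. An optimal vertex has at most $|A|$ fractional coordinates. Raise those level-$s$ nodes to $1$, leaving their descendants unchanged. No value exceeds that of its parent, because the parent of a positive level-$s$ node has value $1$. The raising affects (5) only for types of level $s$, by at most $|A|$, and those sums never change again.

At the end, at least $\mathrm{OPT}$ leaves have value $1$, as do all their ancestors. For each $v\in C_a$ of value $1$, open type $a$ within $r_a$ of $v$. For every type $a$, of level $s$, each such leaf now has an instance within

$$2(t_1+\dots+t_s)+r_a<4t_s+r_a<9r_a.$$

*Budgets.* Assign each of these residents to one such instance of each type. For every type over budget, close its least-used new instances until the budget holds. At most $|A|$ are closed, which loses at most a fraction $|A|/k_a\le\varepsilon/|A|$ of these residents. Summing over the types completes the proof. $\square$

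## 5 Case Study

We apply the results to the MultiChoice setting that Huang and Khalil used for Toronto. It has one grocery slot, ten restaurant slots, and one school slot. The grocery slot has the largest weight, $3/7$, and the three budgets are equal.

On general networks, Theorem 1(b) rules out a constant factor for this table at every speed-up below $15/7$. Theorem 5 provides one at speed-up $3$. With their walking speed of $1.2$ m/s, the threshold for this table lies between about $9$ and $13$ km/h. The near-optimal performance of greedy in their experiments therefore reflects the structure of the Toronto instances, and does not follow from the form of the objective.

## 6 Related Work

### 6.1 Walkability Optimization and Distance Decay

Huang and Khalil (2023) is the closest work. He, Cheng, and Dong (2026) classify distance-decay location problems with a single kind of facility, where the discrete objective is submodular for every decay function. Corollary 6 shows that with complementary types, the decay function determines approximability. Guarantees that relax distance while approximating a maximization objective also appear in Alijani et al. (2017).

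### 6.2 Facility Location and Online Bidding

Data placement (Baev, Rajaraman, and Swamy 2008) has several types and shared capacities, but minimizes a linear cost. Resource replication (Khuller, Saha, and Sarpatwar 2016) requires all types within one common radius, and includes variants with outliers.

The random geometric sequence in (3) is the standard strategy for online bidding. Chrobak et al. (2008) and Lin et al. (2010) use it to nest $k$-median solutions, which gives a $2e$-competitive bound in non-polynomial time. In that problem, nesting is a requirement. WalkOpt imposes no nesting, and bidding arises from computational hardness alone.

Our algorithm uses colour-coding (Alon, Yuster, and Zwick 1995) and a variant of recursive greedy (Charikar et al. 1999; Chekuri and Pál 2005). The forest in Theorem 7 uses the filtering of Chakrabarty, Goyal, and Krishnaswamy (2020). It also uses the power-of-two grouping behind the $9$-approximation of Bajpai et al. (2021) for priority $k$-center with outliers, a single-type problem to which our lower bound does not apply. Step 1 of Appendix A follows the connection between small-set expansion and hypercontractivity developed by Barak et al. (2012).

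## 7 Conclusion and Discussion

Under SSEH, the speed-up needed to coordinate complementary amenities in polynomial time is exactly $2e$ for WalkOpt, $3$ for WalkOpt with equal budgets, and $9$ for 15-minute coverage.

These thresholds are taken over all fixed numbers of types, and the hard instances use more types as the speed-up approaches the threshold. The constant $c_H$ is very small, so Theorem 5 locates the boundary of tractability without providing a practical solver. It remains open whether $c_H$ can be made polynomial in $1/H$, and whether SSEH can be replaced by $\mathrm P\ne\mathrm{NP}$. Our hard networks are far from planar, and street networks may allow much smaller speed-ups.

## References

Alijani, R.; Banerjee, S.; Gollapudi, S.; Kollias, K.; and Munagala, K. 2017. Two-sided facility location. arXiv:1711.11392.

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *J. ACM* 42.

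Austrin, P.; Pitassi, T.; and Wu, Y. 2011. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910.

Baev, I.; Rajaraman, R.; and Swamy, C. 2008. Approximation algorithms for data placement problems. *SIAM J. Comput.* 38.

Bajpai, T.; Chakrabarty, D.; Chekuri, C.; and Negahbani, M. 2021. Revisiting priority $k$-center: Fairness and outliers. *ICALP*.

Barak, B.; Brandão, F.; Harrow, A.; Kelner, J.; Steurer, D.; and Zhou, Y. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

Chakrabarty, D.; Goyal, P.; and Krishnaswamy, R. 2020. The non-uniform $k$-center problem. *ACM Trans. Algorithms* 16.

Charikar, M.; Chekuri, C.; Cheung, T.; Dai, Z.; Goel, A.; Guha, S.; and Li, M. 1999. Approximation algorithms for directed Steiner problems. *J. Algorithms* 33.

Chekuri, C.; and Pál, M. 2005. A recursive greedy algorithm for walks in directed graphs. *FOCS*.

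Chrobak, M.; Kenyon, C.; Noga, J.; and Young, N. E. 2008. Incremental medians via online bidding. *Algorithmica* 50. Numbering follows the extended abstract, arXiv:cs/0504103.

He, Z.; Cheng, T. C. E.; and Dong, J. 2026. When is heterogeneous distance-decay facility location tractable? arXiv:2607.16764.

Huang, W.; and Khalil, E. B. 2023. Walkability optimization: Formulations, algorithms, and a case study of Toronto. *AAAI*. arXiv:2212.05192.

Kalyanasundaram, B.; and Pruhs, K. 2000. Speed is as powerful as clairvoyance. *J. ACM* 47.

Khuller, S.; Saha, B.; and Sarpatwar, K. K. 2016. New approximation results for resource replication problems. *Algorithmica* 74.

Lin, G.; Nagarajan, C.; Rajaraman, R.; and Williamson, D. P. 2010. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.* 39.

Raghavendra, P.; and Steurer, D. 2010. Graph expansion and the Unique Games Conjecture. *STOC*.

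Raghavendra, P.; Steurer, D.; and Tulsiani, M. 2012. Reductions between expansion problems. *CCC*. arXiv:1011.2586.

## Appendix A: Networks That Force Bidding

A *bid sequence* consists of integers $0=b_0<b_1<\dots<b_r=m$. For $j\in\{1,\dots,m\}$, let $\mathrm{pay}(j)=b_1+\dots+b_p$, where $b_p$ is the first bid that is at least $j$.

**Lemma 8.** *Assume SSEH. Fix positive integers $m,J,\Gamma,\Lambda$ with $\Lambda>m$, and fix $\delta>0$. There are a constant $v_0>0$ and a randomized polynomial-time reduction from an NP-hard promise problem that outputs:*

- *a bipartite graph between residents $N$ and sites, where the sites form $H=mJ$ classes, with $J$ classes on each level $1,\dots,m$;*
- *integers $k_1\ge\dots\ge k_m\ge1$ and a positive number $V\ge v_0|N|$.*

*Each resident has one neighbour in each class, and each edge has length equal to the level of its site. Let $d$ be the minimum of $\Lambda$ and the shortest-path distance. With probability at least $3/4$, the applicable statement below holds.*

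***Yes.*** *One can select $k_j$ sites from each class of level $j$ so that at least $V$ residents have all their neighbours selected.*

***No.*** *Let $T_1\supseteq\dots\supseteq T_m$ be any sets of sites with $|T_j|\le\Gamma k_j$. With at most $\delta V$ exceptions, every resident $i$ with $d(i,T_m)<\Lambda$ has a bid sequence and sites $u(1),\dots,u(m)$ such that*

$$d(i,v)\ge\min\{\Lambda,\ 2\,\mathrm{pay}(j)+\mathrm{level}(v)\}\quad\text{for all $j$ and all }v\in T_j\setminus\{u(j)\}.\tag{6}$$

*Proof.* We identify a regular graph $G$ with its random-walk operator. Norms, inner products, and expectations use the uniform measure on its vertices.

We start from Theorem 3.5 of Raghavendra, Steurer, and Tulsiani (2012), stated for regular graphs by Austrin, Pitassi, and Wu (2011, Section 2.4). Fix its noise parameter to a small absolute constant, and let $\rho<1$ be the resulting Gaussian correlation. By Gaussian hypercontractivity, a set of measure $x$ has noise stability at most $x^{2/(1+\rho)}$. The theorem therefore gives the following.

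> Under SSEH, there is $c_0\in(0,1)$ such that, for all $\gamma>0$ and all $\mu$ with $1/\mu\in\mathbb N$, it is NP-hard to distinguish between these cases for a regular graph $G$.
>
> *Yes:* some set $S$ of measure $\mu$ has $\langle1_S,G1_S\rangle\ge\mu/2$.
>
> *No:* every set $S$ has $\langle1_S,G1_S\rangle\le(\mathbb E1_S)^{1+c_0}+\gamma$.

**Step 1: Mixing.** We claim that for every $\eta\in(0,1)$ there are an even $t$ and a constant $C$, depending only on $H$ and $\eta$, such that in the No case

$$\|G^t\varphi\|_H\le C(\mathbb E\varphi)^{1-\eta}+o(1)\quad\text{for all $[0,1]$-valued }\varphi.\tag{7}$$

Here $o(1)$ tends to zero with $\gamma$, uniformly in $G$ and $\varphi$.

Let $S$ have measure $x>0$, and let $T$ consist of the $|S|$ vertices where $g=G1_S$ is largest. The No condition for $S\cup T$ gives $\langle1_T,g\rangle\le B:=(2x)^{1+c_0}+\gamma$. Outside $T$, we therefore have $g\le B/x$. Since $g\le1$ and $\mathbb Eg=x$, we obtain $\|g\|_2^2\le2B$. Thus

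$$\|G1_S\|_2\le3x^{(1+c_0)/2}+\sqrt{2\gamma}.$$

Fix $p$ with $2/(1+c_0)<p<2$. Write $\varphi=\int_0^11_{\{\varphi>y\}}\,dy$ and apply Markov's inequality to the level sets. Since $p(1+c_0)/2>1$,

$$\|G\varphi\|_2\le3\int_0^\infty\min\{1,\|\varphi\|_p/y\}^{p(1+c_0)/2}dy+o(1)\le C_0\|\varphi\|_p+o(1)$$

for a constant $C_0\ge1$.

For $r\ge1$, Jensen's inequality gives $(G\varphi)^r\le G(\varphi^r)$, and hence $\|G\varphi\|_{2r}\le C_0\|\varphi\|_{pr}+o(1)$. Each application multiplies the exponent by $2/p>1$. After a constant number $t'$ of applications, we reach an exponent $Q\ge\max(H,1/\eta)$ with

$$\|G^{t'}\varphi\|_Q\le C_1\|\varphi\|_2+o(1).\tag{8}$$

Put $\psi=G^{t'}\varphi$. By self-adjointness, Hölder's inequality, and (8),

$$\|\psi\|_2^2=\langle\varphi,G^{t'}\psi\rangle\le(\mathbb E\varphi)^{1-1/Q}\big(C_1\|\psi\|_2+o(1)\big).$$

So $\|\psi\|_2\le C_1(\mathbb E\varphi)^{1-\eta}+o(1)$. Applying (8) to $\psi$ proves (7) with $t=2t'$.

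**Step 2: Construction.** Choose the parameters in this order.

1. Set $\epsilon=1/(2\Lambda)$ and $\eta=\epsilon/8$. Take $t$ and $C$ from Step 1, and put $\zeta=2^{-tH}$.
2. Choose integers $1=\Delta_0<\Delta_1<\dots<\Delta_m$ with
$$\Delta_j\ge48m\Lambda\Gamma(\Lambda+1)(20H\Delta_{j-1})^\Lambda/(\zeta\delta).\tag{9}$$
3. Choose $\mu$ sufficiently small, and then $\gamma$ sufficiently small, as required in Step 4.
4. Let $n$ be a sufficiently large constant multiple of $|V(G)|\Delta_1\cdots\Delta_m/\mu$.

Put $k_j=\mu n/\Delta_j$, $s_j=8\Lambda\Gamma k_j$, $v_0=\zeta\mu/2$, and $V=v_0n$. We may assume $k_m\ge\Lambda$.

Each class of level $j$ has $n/\Delta_j$ sites, with equally many placed over each vertex of $G$. Create $n$ independent residents. Each picks one uniform starting vertex. Independently for each class, it takes a $t$-step walk from that vertex and is joined to a uniform site of the class over the endpoint.

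Finally, for every $j$, delete all residents adjacent to a level-$j$ site whose original degree exceeds $20H\Delta_j$. Afterwards, every level-$j$ site has degree at most $20H\Delta_j$.

**Step 3: The Yes Case.** Select the sites over $S$; there are $k_j$ in each class of level $j$. Since $t$ is even, Jensen's inequality for the spectral measure gives $\langle1_S,G^t1_S\rangle\ge2^{-t}\mu$. A resident thus has all its neighbours selected with probability

$$p_*=\mathbb E(G^t1_S)^H\ge\mu\big(\langle1_S,G^t1_S\rangle/\mu\big)^H\ge\zeta\mu.$$

For large $n$, there are at least $3p_*n/4$ such residents with probability at least $19/20$.

Each resident's neighbour in a given class is uniform in that class. Conditioned on one resident's neighbours, Markov's inequality and a union bound over the classes show that it is deleted with probability at most $1/20$. So with probability at least $4/5$, at most $p_*n/4$ of the fully selected residents are deleted. With probability at least $3/4$, at least $p_*n/2\ge V$ remain.

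**Step 4: Small Subgraphs Are Almost Forests.** From now on, assume the No case. For a set $U$ of sites, let $X_i(U)=\max\{0,\deg_U(i)-1\}$, where $\deg_U(i)$ counts the neighbours of $i$ in $U$. Put $\mathrm{ex}(U)=\sum_iX_i(U)$. We claim that with probability at least $3/4$,

$$\mathrm{ex}(U)\le(1+\epsilon)s_j\quad\text{for every $j$ and every $U$ with }|U|\le s_j.\tag{10}$$

By monotonicity, it suffices to prove this before the deletions and for $|U|=s_j$. Put $\nu=s_j/n$, which tends to zero with $\mu$.

Let $\varphi_h(v)$ be the fraction of the class-$h$ sites over $v$ that lie in $U$. Then $\mathbb E\varphi_h\le\nu\Delta_m$. For small $\gamma$, (7) gives

$$\|G^t\varphi_h\|_H\le\pi:=2C(\nu\Delta_m)^{1-\eta}.$$

Given its starting vertex, a resident's neighbours are independent. By Hölder's inequality, its neighbours in $r$ specified classes all lie in $U$ with probability at most $\pi^r$. With $\xi=\nu^{-(1-\epsilon/2)}$,

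$$\mathbb E\,\xi^{X_i(U)}\le1+\sum_{r=2}^H\binom Hr\pi^r\xi^{r-1}.$$

The exponent of $\nu$ in term $r$ is $1+\epsilon(3r-4)/8\ge1+\epsilon/4$, and the coefficients do not depend on $\mu$. So the right side is at most $1+\nu$ when $\mu$ is small. By independence of the residents,

$$\Pr[\mathrm{ex}(U)>(1+\epsilon)s_j]\le e^{s_j}\xi^{-(1+\epsilon)s_j}\le\big(e\nu^{1+\epsilon/4}\big)^{s_j}.$$

There are at most $(eH/\nu)^{s_j}$ choices of $U$. The failure probability for level $j$ is therefore at most $(e^2H\nu^{\epsilon/4})^{s_j}$, which is at most $1/(4m)$ for small $\mu$. This proves (10). The remaining steps are deterministic.

**Step 5: Hulls Are Small.** Fix $T_1,\dots,T_m$. Call a simple path *short* if it has at most $2\Lambda$ edges. Let the hull $Z_j$ consist of $T_j$ and all vertices on short paths with both ends in $T_j$. We show that $|Z_j|\le3s_j$, by the usual closure argument for sparse graphs.

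Suppose that $Z_j$ contains more than $s_j$ sites. Start with the edgeless graph on $T_j$, and repeatedly add a short path between sites of $T_j$ that contains a new site. Each addition brings at most $\Lambda$ new sites, so we can stop when the set $U$ of sites satisfies $s_j-\Lambda<|U|\le s_j$. At least $(|U|-|T_j|)/\Lambda$ paths have then been added.

The ends of each added path are already present, so it brings at least one more new edge than new vertices. The number of edges minus the number of residents in the resulting graph is at most $\mathrm{ex}(U)$. Since $\Lambda+|T_j|\le s_j/(4\Lambda)$,

$$\mathrm{ex}(U)\ge(|U|-|T_j|)\Big(1+\frac1\Lambda\Big)>s_j\Big(1-\frac1{4\Lambda}\Big)\Big(1+\frac1\Lambda\Big)\ge(1+\epsilon)s_j.$$

This contradicts (10), so $Z_j$ has at most $s_j$ sites. Each resident in $Z_j$ has two neighbours among these sites. By (10), there are at most $2s_j$ such residents.

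**Step 6: Routes Share a Common Path.** Call a resident *exceptional* if, for some $j$, it has a path of at most $\Lambda$ edges to $Z_j$ that contains no site of level at least $j$. Paths with no edges count.

Every vertex of such a path has degree at most $20H\Delta_{j-1}$. By Step 5 and (9), the number of exceptional residents is at most

$$\sum_j3s_j(\Lambda+1)(20H\Delta_{j-1})^\Lambda\le\delta V.$$

Let $i$ be any other resident with $d(i,v^*)<\Lambda$ for some $v^*\in T_m$. Fix a shortest-path tree rooted at $i$, and let $P$ be its path to $v^*$. Since $v^*\in Z_m$, the path $P$ contains a site of level $m$.

Call a site on $P$ a *record* if its level exceeds those of all earlier sites on $P$. The levels of the records form a bid sequence. Let $u(j)$ be the first record of level at least $j$.

Take $v\in T_j\setminus\{u(j)\}$ with $d(i,v)<\Lambda$, and let $x$ be the last common vertex of the tree paths to $v$ and $v^*$. The tree path between $v$ and $v^*$ is short and contains $x$, and both of its ends lie in $T_j$. Hence $x\in Z_j$.

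Since $i$ is not exceptional, the path from $i$ to $x$ contains a site of level at least $j$, and so it contains $u(j)$. All records up to $u(j)$ are therefore interior vertices of the shortest path from $i$ to $v$. Each contributes two edges of length equal to its level, and the last edge has length $\mathrm{level}(v)$. These edges are distinct because the graph is bipartite. This proves (6). $\square$

## Appendix B: Proof of Theorem 1

All instances below have unit capacities and no existing amenities.

**Part (a).** Fix $\alpha'$ with $\alpha<\alpha'<2e$. Put $\omega_j=1/j-1/(j+1)$ for $j<m$, and $\omega_m=1/m$. Then $\sum_{j'\ge j}\omega_{j'}=1/j$, so

$$l^*:=\sum_jj\,\omega_j=\sum_{j=1}^m\frac1j\le1+\ln m.$$

For any bid sequence and any positive integer $U\le m$,

$$\sum_j\omega_j\,\mathrm{pay}(j)=\sum_p\frac{b_p}{b_{p-1}+1}\ge\Big(1-\frac1U\Big)\sum_{p:\,b_p\ge U}\frac{b_p+1}{b_{p-1}+1}\ge\Big(1-\frac1U\Big)\,e\ln\frac{m+1}U.$$

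The last step uses $y\ge e\ln y$ and telescopes. Choosing $U$ and $J$ large, and then $m$ large, ensures that every bid sequence satisfies

$$2\Big(1-\frac1J\Big)\sum_j\omega_j\,\mathrm{pay}(j)\ge\alpha'l^*.\tag{11}$$

The weight table has $J$ types of weight $\omega_j/J$ for each level $j$. Let $w_{\min}$ be its least weight. Apply Lemma 8 with $\Gamma=H$ and an integer $\Lambda>\max(m,\alpha'l^*/w_{\min})$. Give each type of level $j$ the budget $k_j$. Any type may be opened at any site.

In the Yes case, match the types to the classes of their level and open the selected sites. At least $V$ residents then have $l_i\le l^*$.

In the No case, take any plan, and let $T_j$ be the set of sites that hold types of level at least $j$. Then $|T_j|\le Hk_j$. Consider a resident $i$ that is not an exception. If some type has no instance at distance less than $\Lambda$, then $l_i\ge\alpha'l^*$. Otherwise, (6) applies. At most one type of level $j$ occupies $u(j)$, so the other $J-1$ are at distance at least $2\,\mathrm{pay}(j)$. By (11), again $l_i\ge\alpha'l^*$.

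Scale all distances by a rational $\lambda$ with $\lambda l^*<R<\lambda\alpha'l^*/\alpha$. In the Yes case, $\mathrm{OPT}\ge Vf(\lambda l^*)>0$. In the No case, every plan has $F_\alpha\le\delta Vf(0)$. Neither the table nor $\lambda$ depends on $\delta$. For $\delta<cf(\lambda l^*)/f(0)$, an $(\alpha,c)$-approximation distinguishes the two cases, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Part (b).** Apply Lemma 8 with $m=1$, $J=H$, $\Gamma=H^2$, and $\Lambda=3$. Associate one class with each slot, and give every type the budget $Hk_1$.

In the Yes case, at least $V$ residents have $l_i=1$. In the No case, let $T_1$ be the set of open sites. By (6), all but $\delta V$ residents have at most one open site at distance less than $3$. Every site is at distance at least $1$, so these residents have $l_i\ge3-2\max_hw_h$. Scale as in part (a), with $l^*=1$ and $\alpha'=3-2\max_hw_h$.

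**Part (c).** Use the instance of part (b) with two types of weight $1/2$ and $\delta=c/3$. Since $f$ is not doubling, there is a scale $\lambda>0$ with $f(2\lambda)<\delta v_0f(\lambda)$. It can be taken rational: $f(3x/2)/f(x)$ also has infimum zero, and any rational in $[3x/4,x]$ works for a suitable $x$.

After scaling, the Yes case has $\mathrm{OPT}\ge Vf(\lambda)$. In the No case, every resident has $l_i\ge\lambda$, and all but $\delta V$ have $l_i\ge2\lambda$. Hence

$$F_1\le\delta Vf(\lambda)+|N|f(2\lambda)\le2\delta Vf(\lambda)<cVf(\lambda).$$

**Part (d).** We use the lower bound for deterministic online bidding (Chrobak et al. 2008, Theorem 4(b)): for every $\beta<4$, there is an $m$ such that every bid sequence has $\mathrm{pay}(j)>\beta j$ for some $j\le m$.

Take $\beta=(\alpha-1)/2$, and apply Lemma 8 with this $m$, $J=2$, $\Gamma=H$, $\Lambda=9m$, and $\delta<c$. For each class of level $j$, create a type with that class as its candidate set, radius $j$, and budget $k_j$. In the Yes case, $\mathrm{OPT}\ge V$.

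In the No case, define $T_j$ as in part (a). Suppose that a resident who is not an exception is covered with speed-up $\alpha$. Then (6) applies, and its bid sequence has $\mathrm{pay}(j)>\beta j$ for some $j$. One of the two level-$j$ types has a candidate set that avoids $u(j)$. Every open instance of that type is at distance at least

$$\min\{9m,\ 2\,\mathrm{pay}(j)+j\}>\alpha j,$$

a contradiction. Hence every plan has $F_\alpha\le\delta V<cV$. $\square$
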